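\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\SUB}{\mathrm{SUB}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{The Price of an Additional Knapsack Constraint\\ in Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known approximation ratios for submodular maximization under $d$ knapsack constraints are the same for every constant $d$. We ask whether this remains true function by function: if a monotone submodular function can be maximized well under any $k$ knapsack constraints, how well can it be maximized under $d>k$?

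For $k=1$ we give the exact answer. An approximation scheme for one constraint yields the ratio $1-(1-1/d)^d-\eps$ for $d$ constraints, and there is an explicit family of functions that has such a scheme and on which any ratio above $1-(1-1/d)^d$ is NP-hard to attain. For all $k<d$ we construct families that have an approximation scheme for $k$ constraints and are NP-hard to approximate beyond $1-(1-k/d)^{d/k}$ for $d$ constraints. We also show that the price of a single additional constraint does not vanish as $k$ grows: the worst-case loss in passing from $k$ to $k+1$ constraints lies between an absolute positive constant and $1/4$. All of the hardness bounds hold unconditionally in the oracle model.
\end{abstract}

\section{Introduction}

Let $U$ be a finite set. A function $f:2^U\to\mathbb{R}_+$ is \emph{submodular} if
\[
f(S+i)+f(S+j)\ \ge\ f(S)+f(S+i+j)
\]
for all $S\subseteq U$ and distinct $i,j\notin S$. It is \emph{monotone} if adding an element never lowers its value. In the problem $\SUB_d$ \emph{with respect to} $f$, the input consists of costs $c(i)\in\mathbb{R}_+^d$ for $i\in U$ and a budget $L\in\mathbb{R}_+^d$. The goal is to maximize $f(S)$ subject to $\sum_{i\in S}c(i)\le L$. The number of constraints is always a constant.

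In the standard settings, $d$ affects the running time but not the approximation ratio. Linear functions admit a polynomial time approximation scheme (PTAS) for every $d$ \cite{FC}, although under standard assumptions the scheme must become slower as $d$ grows \cite{KS,DKM}. For monotone submodular functions, Sviridenko \cite{Sv} obtained the ratio $1-1/e$ for $d=1$, and Kulik, Shachnai and Tamir \cite{KST} obtained $1-1/e-\eps$ for every $d$. The constant $1-1/e$ is optimal already under a cardinality constraint \cite{NW,Fe}. For non-monotone functions, Chen et al.\ \cite{CGLSZ} recently determined the optimal ratio $\chi$ over down-closed convex sets, and attained $\chi-\eps$ for $\SUB_d$, again for every $d$.

The main theorem of \cite{KST} holds for each function separately. It shows that, with respect to any fixed $f$, the problem $\SUB_d$ is as easy to approximate as its continuous relaxation. It therefore applies also to special classes of functions that allow ratios above $1-1/e$. This suggests asking whether the independence of $d$ holds for each function separately as well. Suppose that $f$ has a PTAS under $k$ knapsack constraints, for all costs and budgets. What follows for $d>k$ constraints? To our knowledge this question has not been studied. We know of no earlier general guarantee above $1-1/e$, and of no result excluding a PTAS, even for $k=1$ and $d=2$.

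\subsection{Our Results}

For real $t\ge1$ let
\[
\beta(t)=1-(1-1/t)^t .
\]
Thus $\beta(1)=1$, $\beta(2)=3/4$, $\beta(3)=19/27$, and $\beta(t)$ decreases to $1-1/e$.

We show that, for any monotone submodular $f$, an $\alpha$-approximation for $\SUB_k$ gives an $(\alpha\beta(d-k+1)-\eps)$-approximation for $\SUB_d$ (Theorem~\ref{thm:alg}). This direction is short. Our main contribution is in the converse direction. For all $k<d$ and $\rho>\beta(d/k)$, we construct a family of efficiently computable monotone submodular functions on which $\SUB_k$ has a PTAS, while a $\rho$-approximation for $\SUB_d$ is NP-hard (Theorem~\ref{thm:simplex}). The hard instances have $d$ cardinality constraints on disjoint sets.

For $k=1$ the two bounds coincide. In fact, there is a single family whose approximation thresholds for $d=1,2,3,\ldots$ are exactly $1,\frac34,\frac{19}{27},\ldots$ (Corollary~\ref{cor:one}). For $k=o(d)$, the bounds show that a PTAS for $k$ constraints guarantees only $1-1/e+o(1)$.

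Since $\beta((k+1)/k)$ tends to $1$, one might expect one more constraint to be nearly free when $k$ is large. It is not. There is an absolute constant $\rho_0<1$ such that, for every $k$, some family has a PTAS for $\SUB_k$ and is NP-hard to approximate within $\rho_0$ for $\SUB_{k+1}$ (Theorem~\ref{thm:uniform}).

The results have an unconditional form. Let $R(k,d)$ be the supremum of the ratios attainable for monotone $\SUB_d$ with polynomially many calls to a value oracle and to an \emph{exact} oracle for $\SUB_k$. Then for all $k<d$,
\[
\beta(d-k+1)\ \le\ R(k,d)\ \le\ \min\{\beta(d/k),\,\rho_0\},
\qquad\text{and in particular}\qquad R(1,d)=\beta(d).
\]
For $k\ge2$ we do not determine $R(k,d)$ exactly.

\subsection{Related Developments}

Replacing several constraints by a weighted sum is Glover's surrogate relaxation \cite{Gl}; see \cite{MMGGLS} for a version with several sums. Our algorithm combines it with a finite-support form of the correlation gap bound of Calinescu et al.\ \cite{CCPV} and with the rounding of \cite{KST}. The constant $\beta(d)$ is familiar from submodular welfare with $d$ players \cite{MSV}.

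The closest work is that of Badanidiyuru, Dobzinski and Oren \cite{BDO} on \emph{demand oracles}, which maximize $f(S)$ minus the total price of $S$ for given non-negative prices. They obtained the ratio $8/9-\eps$ for one knapsack constraint and asked what is possible for several. As a by-product, we place the answer between $\beta(d+1)$ and $\beta(d)$ (Corollary~\ref{cor:demand}). They also hid a planted solution from demand queries, which gave a constant gap for the larger class of fractionally subadditive functions and ruled out an FPTAS for submodular ones.

Planted solutions for submodular maximization go back to Nemhauser and Wolsey \cite{NW}. Balcan and Harvey \cite{BH} constructed submodular functions with unusually \emph{low} values on many nearly disjoint sets; we need unusually high values, and use a different construction. The idea of encoding a planted solution by a list-decodable code, so that the function becomes explicit, is due to Dobzinski and Vondr\'ak \cite{DV}. The new difficulty here is that the planted solution must be needed under one system of $d$ constraints, yet be either unnecessary or easy to find under \emph{every} system of $k$ constraints.

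\section{Reducing the Number of Constraints}

\subsection{Preliminaries}

\paragraph{Notation:}
We write $[n]=\{1,\ldots,n\}$, $c(S)=\sum_{i\in S}c(i)$, and $c(x)=\sum_i x_ic(i)$ for $x\in[0,1]^U$. Vectors are compared coordinatewise. The optimal value of an instance is $\OPT$. A set $S$ is \emph{$\eps$-nearly feasible} if $c(S)\le(1+\eps)L$. The extension by expectation $F(x)$ is the expected value of $f$ on a set containing each $i$ independently with probability $x_i$. An element can be excluded from an instance by giving it a cost above the budget, so an algorithm with respect to $f$ also applies to subsets of $U$.

We use two results of Kulik, Shachnai and Tamir. In the arXiv version of \cite{KST}, the first is Theorem 2.6, and the second is Lemma 2.3 together with the proof of Lemma 2.5.

\begin{theorem}[\cite{KST}]\label{thm:kst}
Fix $d$ and $\eps>0$, and let $f$ be a non-negative submodular function.
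\begin{enumerate}
\item[(i)] Suppose that, for all costs and budgets, one can find in polynomial time a point $x\in[0,1]^U$ with $c(x)\le L$ and $F(x)\ge\alpha\,\OPT$. Then $\SUB_d$ with respect to $f$ has a polynomial time randomized $(\alpha-\eps)$-approximation.
\item[(ii)] Given an instance of $\SUB_d$, one can list in polynomial time \emph{residual} instances of $\SUB_d$, with objective $f$ on subsets of $U$, whose feasible sets are feasible for the given instance. One of them has optimum at least $(1-\eps)\OPT$. In each of them, an $\eps$-nearly feasible set can be made feasible in deterministic polynomial time, losing an $O(\eps)$ fraction of its value.
\end{enumerate}
\end{theorem}

The next bound is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:mix}
Let $f$ be monotone and submodular. Let $S_1,\ldots,S_h\subseteq U$ and $p_1,\ldots,p_h\ge0$ with $\sum_jp_j\le1$. Then $F(\sum_jp_j1_{S_j})\ge\beta(h)\sum_jp_jf(S_j)$.
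\end{lemma}

\paragraph{Overview:}
Our algorithm finds $d-k+1$ good sets, some convex combination of which is feasible, and applies Lemma~\ref{lem:mix}. In the hard functions, the good sets are of two kinds. \emph{Hidden sets} encode satisfying assignments of a formula and respect the $d$ constraints. \emph{Decoys} are known to everyone, but the $d$ constraints allow only part of their value to be collected. Given any $k$ constraints, either the costs single out a hidden set well enough to decode it, or a decoy can replace it at no extra cost. Section~\ref{sec:sep} reduces this statement to a finite combinatorial condition, which Section~\ref{sec:patterns} verifies in two cases.

\subsection{An Aggregation Algorithm}

Let $h=d-k+1$ and $M=\lceil h/\eps\rceil$. We exclude all elements that are infeasible on their own. A constraint with zero budget is then vacuous, so we may assume that $L=(1,\ldots,1)$.

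\medskip\noindent
\textbf{Aggregation Algorithm for Continuous $\SUB_d$}\\
\textbf{Input:} An instance of $\SUB_d$, and an $\alpha$-approximation algorithm for $\SUB_k$ with respect to $f$.
\begin{enumerate}
\item For each $\lambda\in\{0,\frac1M,\ldots,1\}^h$, let $S_\lambda$ be the output of the given algorithm on the $k$ constraints
\[
\sum_{r\le h}\lambda_rc_r(S)\le\sum_{r\le h}\lambda_r,\qquad\quad c_r(S)\le1\quad(h<r\le d).
\]
\item Find an optimal vertex of the following linear program: minimize $z$ subject to $p\ge0$, $\sum_\lambda p_\lambda=1$, and $\sum_\lambda p_\lambda c_r(S_\lambda)\le z$ for all $r\le h$.
\item Return $x=(1+\eps)^{-1}\sum_\lambda p_\lambda1_{S_\lambda}$.
\end{enumerate}

\begin{lemma}
The output satisfies $c(x)\le L$ and $F(x)\ge\alpha\beta(h)\OPT/(1+\eps)$.
\end{lemma}

\begin{proof}
Let $y$ be a probability vector on $[h]$, and round it up to a grid point $\lambda$. Then
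\[
\sum_{r\le h} y_rc_r(S_\lambda)\le\sum_{r\le h}\lambda_rc_r(S_\lambda)\le\sum_{r\le h}\lambda_r\le1+\eps .
\]
By the minimax theorem the optimal $z$ is at most $1+\eps$, so $x$ satisfies the first $h$ constraints. It satisfies the others because every $S_\lambda$ does.

The program has $h+1$ constraints besides $p\ge0$, and $z$ is a free variable. Hence at most $h$ of the $p_\lambda$ are positive at a vertex. An optimal set for the given instance is feasible in every call, so $f(S_\lambda)\ge\alpha\,\OPT$. Now apply Lemma~\ref{lem:mix}.
\end{proof}

If the given algorithm is randomized, we repeat each call and keep the best answer, which has ratio $\alpha-\eps$ with high probability. Theorem~\ref{thm:kst}(i) now gives the following.

\begin{theorem}\label{thm:alg}
Let $f$ be monotone and submodular, and let $1\le k<d$. If $\SUB_k$ with respect to $f$ has a polynomial time $\alpha$-approximation, then for every $\eps>0$, $\SUB_d$ with respect to $f$ has a polynomial time randomized $(\alpha\beta(d-k+1)-\eps)$-approximation.
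\end{theorem}

\section{Separating $k$ Constraints from $d$ Constraints}\label{sec:sep}

A family of functions is \emph{explicit} if each member has a description from which its universe can be listed, and its values computed to any requested number of digits, in polynomial time. We say that $(k,d)$ is \emph{separated at} $\rho\in(0,1)$ if there is an explicit family of monotone submodular functions on which the following hold.
\begin{enumerate}
\item[(a)] $\SUB_k$ has a deterministic PTAS.
\item[(b)] It is NP-hard to approximate $\SUB_d$ within $\rho$, even when all costs are $0$ or $1$.
\item[(c)] Suppose the description is withheld, and $f$ is accessed through a value oracle, a demand oracle and an exact oracle for $\SUB_k$, with ties broken adversarially. Then every randomized $\rho$-approximation for $\SUB_d$ needs $2^{|U|^{\Omega(1)}}$ queries in the worst case.
\end{enumerate}

\subsection{Planting Nearly Disjoint Sets}

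The function $1-e^{-|S|/u}$ is about $1-1/e$ on sets of size $u$. We modify it so that it grows linearly inside each of a collection of planted sets. The collection may be exponentially large.

Fix $\eta\in(0,1/4)$, and put $\Lambda=\ln(1/\eta)$ and $N=\lceil(\Lambda+2)/\eta\rceil$. Let $\varphi(t)=0$ for $t\le0$ and $\varphi(t)=-\ln(1-t)-t$ for $0\le t\le1-\eta$. Beyond $1-\eta$, continue $\varphi$ along its tangent. Then $\varphi$ is convex, non-decreasing and continuously differentiable, and
\begin{equation}\label{eq:phi}
\varphi'\le\eta^{-1},\qquad \varphi''\le\min\{\eta^{-2},\,(1+\varphi')^2\},
\end{equation}
where $\varphi''$ exists except at $0$ and $1-\eta$. Fix a non-decreasing, piecewise polynomial $C^2$ function $\kappa$ that equals $0$ on $(-\infty,-\eta]$ and $1$ on $[0,\infty)$. For a parameter $0<\gamma\le\eta^2/N^2$, let $\omega(s)=\eta^{-2}(\gamma s-s^2/2)$. On $[0,\gamma]$, both $\omega$ and $\omega'$ lie in $[0,\gamma\eta^{-2}]$, while $\omega''=-\eta^{-2}$.

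A \emph{system} with unit $u\ge2$ is a collection $\cC$ of subsets of $U$, any two of which share at most $\gamma u$ elements, together with a threshold $\theta_C\ge2\eta$ for each $C\in\cC$. For $x\in[0,1]^U$ and $A\subseteq U$, write $s_A=\frac1u\sum_{i\in A}x_i$ and $t_C=s_C-\theta_C$. Identifying sets with their indicator vectors, define
\begin{align*}
\Psi&=\sum_{\{C,C'\}\subseteq\cC,\ C\ne C'}\kappa(t_C)\,\kappa(t_{C'})\,\omega(s_{C\cap C'}),\\
\Phi_\cC&=(1+\eta)s_U+\sum_{C\in\cC}\varphi(t_C)+\Psi,\\
f_\cC(S)&=1-\exp\bigl(-\min\{\Phi_\cC(S),\Lambda\}\bigr).
\end{align*}
The term $\Psi$ is tiny, but its curvature restores submodularity for pairs of elements that lie in several planted sets.

Call $C$ \emph{active} at $x$ if $t_C>-\eta$. Inactive sets contribute nothing to $\Phi_\cC$. All terms are non-negative, so $f_{\cC'}\le f_\cC$ whenever $\cC'\subseteq\cC$. The value of $f_\cC$ never exceeds $1-\eta$. Since $(1-\eta)+\varphi(1-\eta)=\Lambda$,
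\begin{equation}\label{eq:top}
f_\cC(S)=1-\eta\quad\text{if $|S|\ge\Lambda u$, or if $t_C(S)\ge1$ for some $C\in\cC$.}
\end{equation}

\begin{lemma}\label{lem:active}
If $s_U\le\Lambda+1$, then fewer than $N$ sets are active, and $\Psi\le\eta$.
\end{lemma}

\begin{proof}
An active set has $s_C>\eta$. By inclusion--exclusion, $N$ active sets would give $s_U>N\eta-\binom N2\gamma\ge\Lambda+1$. Hence fewer than $N$ are active, and $\Psi\le\binom N2\gamma^2\eta^{-2}\le\eta$.
\end{proof}

\begin{lemma}\label{lem:plant}
If $\gamma$ is small enough in terms of $\eta$, then $f_\cC$ is monotone and submodular for every system $\cC$.
\end{lemma}

\begin{proof}
Every term of $\Phi=\Phi_\cC$ is non-decreasing in $x$, which gives monotonicity. Fix $S$ and distinct $i,j\notin S$. If $|S|\ge\Lambda u$, the submodular inequality follows from (\ref{eq:top}). Otherwise, consider the square in which $x_i$ and $x_j$ range over $[0,1]$ and the other coordinates agree with $S$. Lemma~\ref{lem:active} applies throughout this square.

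Expand $u^2\partial_j\partial_i\Psi$ by the product rule. The terms containing $\omega''$ sum to
\[
-\eta^{-2}\sum_{\{C,C'\}:\ i,j\in C\cap C'}\kappa(t_C)\kappa(t_{C'}).
\]
Every other term has a factor $\omega$ or $\omega'$, and vanishes unless both of its sets are active. There are at most $8\binom N2$ such non-zero terms, each bounded by $\gamma$ times a constant depending only on $\eta$. We take $\gamma$ so small that their sum is at most $\eta$.

Let $C_1,\ldots,C_a$ be the sets that contain both $i$ and $j$ and have $t_C>0$. Put $g=1+\varphi'(t_{C_1})$ if $a\ge1$, and $g=1$ if $a=0$. By (\ref{eq:phi}) and the inequality $\binom a2\ge a-1$,
\[
u^2\partial_j\partial_i\Phi\ \le\ \sum_{l=1}^a\varphi''(t_{C_l})-\binom a2\eta^{-2}+\eta\ \le\ g^2+\eta .
\]
On the other hand, $u\,\partial_i\Phi\ge g+\eta$ and $u\,\partial_j\Phi\ge g+\eta$. Therefore
\[
\partial_j\partial_i(1-e^{-\Phi})=e^{-\Phi}\,(\partial_j\partial_i\Phi-\partial_i\Phi\,\partial_j\Phi)\le0 .
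\]
This computation is valid off finitely many lines of the form $x_i+x_j=\text{const}$, and $\partial_i\Phi$ is continuous. Integrating over the square gives the submodular inequality for $1-e^{-\Phi}$ at $S,i,j$. Since $1-e^{-\Phi}$ is monotone, the inequality is preserved by truncation at $1-\eta$.
\end{proof}

\subsection{Hidden Sets and Decoys}

A \emph{pattern} with parameters $(d,w,\sigma)$, where $0<w<\sigma\le1$, consists of:
\begin{itemize}
\item a finite set $\Omega$ of \emph{types}, with uniform probability measure $\mu$;
\item sets $A_1,\ldots,A_d\subseteq\Omega$, such that every type lies in the same positive number of them;
\item a collection $\cB$ of sets of measure $w$, each a disjoint union of some of the $A_r$.
\end{itemize}
The pattern is \emph{$k$-shielded} if the following holds. For every non-negative measure $\mu'\le\mu$ and every $\psi:\Omega\to\mathbb{R}_+^k$, there are $B\in\cB$ and a non-negative measure $\nu$ on the support of $\mu'$ such that $\nu(\Omega)\le1$, $\int\psi\,d\nu\le\int\psi\,d\mu'$, and either
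\begin{enumerate}
\item[(S1)] $\nu(B)\ge\sigma$, or
\item[(S2)] $\nu(\Omega)=\mu'(\Omega)$ and $\nu(B)\ge\mu'(\Omega)-1+\sigma$.
\end{enumerate}
In the construction, the sets $A_r$ will define the $d$ hard constraints, and each decoy will use only the types in one $B\in\cB$. The measure $\mu'$ will describe a part of a hidden set, $\psi$ its costs, and $\nu$ its replacement.

For the rest of this section, fix a $k$-shielded pattern and a ratio $\rho$ with $1-(1-w/\sigma)^{1/w}<\rho<1$. We choose rational constants in the following order.
\begin{enumerate}
\item Choose $\sigma'\in(w,\sigma)$ with $1-(1-w/\sigma')^{1/w}<\rho$, and let $\Delta=\sigma-\sigma'$.
\item Choose $\eta\le\min\{\Delta^2/32,\ 1-w/\sigma'\}$ so small that $\Lambda\ge1/\sigma'$ and
\[
\rho':=\frac{1-(1-w/\sigma')^{1/w}+2\eta/\sigma'}{1-\eta}<\rho .
\]
Choose $\gamma$ as in Lemma~\ref{lem:plant}.
\item Choose $\zeta\le\eta\sigma'/(k+3)$ with $1/\zeta$ a positive integer, and let $G=|\Omega|(\zeta^{-2}+1)^k$.
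\item Choose a power of two $b\ge\max\{3/(\gamma\sigma'),\ 4G/\zeta,\ 2\Lambda+2\}$, and let $q=b^7$.
\end{enumerate}

We use the concatenation of a Reed--Solomon code with a Hadamard code.

\begin{theorem}[Guruswami and Sudan \cite{GS}]\label{thm:code}
For every fixed prime power $q>2$ there are polynomial time computable codes $\Enc:\{0,1\}^\ell\to[q]^{m_0}$, with $m_0=\poly(\ell)$, that have the following properties. Distinct codewords agree in at most $2m_0/q$ coordinates. Given any word in $[q]^{m_0}$, one can list in polynomial time all messages whose codewords agree with it in at least $2m_0/q$ coordinates.
\end{theorem}

Let $\Xi$ be the set of all functions $\xi:\cB\times[b^7]\to[b^4]$. A \emph{position} is a triple $(l,v,\xi)\in[m_0]\times\Omega\times\Xi$. Let $m$ be the number of positions, and note that $m\ge b$. The universe $U$ consists of the $qm$ elements $(l,v,\xi,a)$ with $a\in[q]$. The \emph{type} of such an element is $v$. We take the unit to be $u=\sigma'm$, and plant two kinds of sets.
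\begin{itemize}
\item For $B\in\cB$ and $j\in[b^7]$, let $E_{B,j}$ be the set of elements with $\xi(B,j)=1$. The \emph{decoy} $D_{B,j}$ consists of the elements of $E_{B,j}$ whose type is in $B$. Its threshold is $2\eta$.
\item For $z\in\{0,1\}^\ell$, the \emph{hidden set} $H_z$ consists of the $m$ elements with $a=\Enc(z)_l$. Its threshold is $1/\sigma'-1$, which is at least $\Delta\ge2\eta$.
\end{itemize}
Two decoys share at most $qm/b^8=m/b$ elements. A decoy and a hidden set share at most $m/b^4$, and two hidden sets share at most $2m/q$. As $m/b\le\gamma u$, all these sets together form a system.

Let $\cD$ be the collection of decoys; its size is a constant. For a 3-CNF formula $\Gamma$ on $\ell$ variables, define
\[
\cC(\Gamma)=\cD\cup\{H_z: z\text{ satisfies }\Gamma\},\qquad f_\Gamma=f_{\cC(\Gamma)}.
\]
Our family consists of the functions $f_\Gamma$, each described by its formula. They are monotone and submodular by Lemma~\ref{lem:plant}.

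\begin{lemma}\label{lem:decode}
Given $X\subseteq U$ with $|X|\le b^5m$, one can list in polynomial time all $z$ with $|X\cap H_z|\ge3m/b$. Consequently, the family is explicit.
\end{lemma}

\begin{proof}
At most $m/b$ positions carry more than $b^6$ elements of $X$. The elements of $X$ at the other positions can be covered by $b^6$ words, each assigning one symbol to every position. If $|X\cap H_z|\ge3m/b$, one of these words agrees with $H_z$ in at least $2m/b^7=2m/q$ positions. For some pair $(v,\xi)$, it therefore agrees with $\Enc(z)$ in at least $2m_0/q$ of the positions $(l,v,\xi)$. We apply Theorem~\ref{thm:code} to each word and each pair, and check the resulting candidates.

To evaluate $f_\Gamma(S)$, we may assume by (\ref{eq:top}) that $|S|<\Lambda u\le b^5m$. An active hidden set meets $S$ in more than $\eta u\ge3m/b$ elements. We can thus list the active hidden sets, keep those whose assignments satisfy $\Gamma$, and compute $\Phi$.
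\end{proof}

\subsection{Replacing a Hidden Set by a Decoy}

Fix arbitrary costs $c:U\to\mathbb{R}_+^k$. A \emph{box} is a set of the form
\[
X(v,y)=\{i\in U:\ i\text{ has type }v\text{ and }c(i)\le y\},\qquad v\in\Omega,\ y\in\mathbb{R}_+^k .
\]
A hidden set $H$ is \emph{exposed} by $c$ if some box $X$ has $|X|\le b^5m$ and $|X\cap H|\ge3m/b$. There are at most $|\Omega|(|U|+1)^k$ distinct boxes. By Lemma~\ref{lem:decode}, only $\poly(\ell)$ hidden sets are exposed, and they can be listed in polynomial time. The next lemma shows that the other hidden sets are never needed.

\begin{lemma}\label{lem:replace}
Let $\cC$ consist of all decoys and some hidden sets. Let $H\in\cC$ be a hidden set that is not exposed, and let $\cC'=\cC\setminus\{H\}$. For every $S\subseteq U$ there is a set $S'$ with $c(S')\le c(S)$ and $f_{\cC'}(S')\ge f_\cC(S)$.
\end{lemma}

\begin{proof}
If $|S|\ge\Lambda u$, or if $H$ is inactive at $S$, take $S'=S$. Assume otherwise, and let $P=S\cap H$.

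\begin{claim}\label{clm:Q}
There are a decoy $D$ and a set $Q\subseteq U\setminus S$ with $c(Q)\le c(P)$, such that either
\begin{enumerate}
\item[(1)] $|Q\cap D|\ge\sigma m-\eta u$, or
\item[(2)] $|Q|\ge|P|-\eta u$ and $|Q\cap D|\ge|P|-m+\sigma m-\eta u$.
\end{enumerate}
\end{claim}

\begin{proof}
We first discretize $P$. Delete each element with $c_r(i)>c_r(P)/(\zeta m)$ for some $r$; this removes at most $k\zeta m$ elements. For the remaining elements, round $c_r(i)$ up to a multiple $\hat c_r(i)$ of $\zeta c_r(P)/m$, leaving zero costs unchanged. Group them into \emph{cells} by type and rounded cost. There are at most $G$ cells. Delete the cells with fewer than $3m/b$ elements, which removes at most $3Gm/b\le\zeta m$ elements. Since $|P|\le m$, the remaining set $P'$ satisfies
\[
|P'|\ge|P|-(k+1)\zeta m,\qquad \hat c(P')\le(1+\zeta)c(P).
\]
Let $m\mu'(v)$ be the number of elements of type $v$ in $P'$, and let $\psi(v)$ be their average rounded cost (zero if there are none). As $H$ has $m/|\Omega|$ elements of each type, $\mu'\le\mu$. Also $m\int\psi\,d\mu'=\hat c(P')$. Let $B$ and $\nu$ be given by the shielding property.

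Next we choose the decoy. For a remaining cell $Z$ with type $v$ and rounded cost $y$, let $X_Z=X(v,y)$. This box contains $Z$, and $H$ is not exposed, so $|X_Z|>b^5m$. Thus $X_Z$ has density $\pi>b^{-2}$ in $U$. Call $j$ \emph{bad} for $Z$ if $|X_Z\cap E_{B,j}|<|X_Z|/(2b^4)$. Under the uniform measure on $U$, the sets $E_{B,j}$ are independent and have probability $b^{-4}$. The functions $e_j=1_{E_{B,j}}-b^{-4}$ are therefore orthogonal, with $\|e_j\|^2\le b^{-4}$. By Bessel's inequality,
\[
\sum_j\frac{\langle1_{X_Z},e_j\rangle^2}{\|e_j\|^2}\le\pi .
\]
Each bad $j$ contributes at least $\pi^2/(4b^4)$ to this sum, so fewer than $4b^6$ indices are bad for $Z$. Since $4G\le b$, some $j\in[b^7]$ is bad for no cell. Fix this $j$ and let $D=D_{B,j}$. For every remaining cell,
\[
|X_Z\cap E_{B,j}|\ge bm/2\ge(\Lambda+1)m .
\]

Finally, for each remaining cell $Z$, of type $v$, pick
\[
\left\lfloor\frac{\nu(v)}{(1+\zeta)\mu'(v)}\,|Z|\right\rfloor
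\]
elements of $X_Z\cap E_{B,j}$ that are outside $S$ and were not picked before. This is possible because $|S|<\Lambda m$ and these numbers sum to at most $m\nu(\Omega)\le m$. Let $Q$ be the set of picked elements. An element of $X_Z$ costs at most the rounded cost of $Z$, so
\[
c(Q)\le\frac m{1+\zeta}\int\psi\,d\nu\le\frac{\hat c(P')}{1+\zeta}\le c(P).
\]
Rounding down loses at most $G\le\zeta m$ elements. Hence $|Q|\ge(\nu(\Omega)-2\zeta)m$ and $|Q\cap D|\ge(\nu(B)-2\zeta)m$. Since $(k+3)\zeta m\le\eta u$, condition (S1) gives (1), and condition (S2) gives (2).
\end{proof}

Let $S'=(S\setminus P)\cup Q$, so that $c(S')\le c(S)$. In case (1) we have $t_D(S')\ge\sigma/\sigma'-3\eta\ge1$, and $S'$ has the maximum value by (\ref{eq:top}).

In case (2), write $t=t_H(S)=(|P|-m+\sigma'm)/u$. Then $t>-\eta$ and $|Q\cap D|/u\ge t+\Delta-\eta$. We compare $\Phi_{\cC'}(S')$ with $\Phi_\cC(S)$ term by term.
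\begin{itemize}
\item The term $(1+\eta)s_U$ drops by at most $2\eta$, and $\Psi$ drops by at most $\eta$, by Lemma~\ref{lem:active}.
\item The term $\varphi(t)$ of $H$ disappears.
\item Removing $P$ lowers $t_C$ by at most $\gamma$ for each $C\in\cC'$. Fewer than $N$ sets are active at $S$, so by (\ref{eq:phi}) the sum $\sum_{C\in\cC'}\varphi(t_C)$ drops by at most $N\gamma/\eta\le\eta$.
\item Adding $Q$ then raises $t_D$ by at least $t+\Delta-\eta$, starting from a value of at least $-2\eta$. By convexity, $\varphi(t_D)$ grows by at least $\varphi(t+\Delta-3\eta)$. No other term of the sum decreases.
\end{itemize}
Using convexity again, together with $t>-\eta$ and the bound $\varphi(s)\ge s^2/2$ on $[0,1/2]$, we get
\[
\Phi_{\cC'}(S')-\Phi_\cC(S)\ \ge\ \varphi(t+\Delta-3\eta)-\varphi(t)-4\eta\ \ge\ \varphi(\Delta/2)-4\eta\ \ge\ \Delta^2/8-4\eta\ \ge\ 0 . \qedhere
\]
\end{proof}

\subsection{A Separation Theorem}

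\begin{lemma}\label{lem:ptas}
On the functions $f_\Gamma$, the problem $\SUB_k$ has a deterministic PTAS.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:kst}(ii), it suffices to find, in any instance, an $\eps$-nearly feasible set of value at least $(1-\eps)\OPT$ whose elements are feasible on their own. Since $\OPT$ is either $0$ or at least $1-e^{-1/u}$, values computed to polynomially many digits suffice throughout.

Compute the collection $\cK$ consisting of the decoys and the exposed members of $\cC(\Gamma)$. Removing the other hidden sets one at a time by Lemma~\ref{lem:replace}, we see that some feasible set $S^*$ has $f_\cK(S^*)\ge\OPT$. By (\ref{eq:top}) and Lemma~\ref{lem:active}, there is $\cA\subseteq\cK$ with $|\cA|<N$ and $f_\cA(S^*)=f_\cK(S^*)$.

We enumerate all subcollections $\cA$ of size less than $N$. The members of $\cA$ cut $U$ into at most $2^N$ atoms, and $f_\cA(S)$ depends only on the number of elements of $S$ in each atom. Discard the elements that are infeasible on their own. For each $r$ with $L_r>0$, round $c_r$ down to a multiple of $\eps L_r/|U|$. The \emph{state} of a set consists of its counts in the atoms and its rounded cost. There are polynomially many states with rounded cost at most $L$, and dynamic programming finds one set in each such state that is attainable. All sets found are $\eps$-nearly feasible. For the correct $\cA$, the set $S$ found in the state of $S^*$ satisfies $f_\Gamma(S)\ge f_\cA(S)=f_\cA(S^*)\ge\OPT$. We return the best set found.
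\end{proof}

The hard instance of $\SUB_d$ is given by the constraints
\begin{equation}\label{eq:hard}
|\{i\in S:\text{ the type of $i$ is in }A_r\}|\le\mu(A_r)\,m\qquad(r\in[d]).
\end{equation}

\begin{lemma}\label{lem:gap}
Under (\ref{eq:hard}), the optimum of $f_\Gamma$ is $1-\eta$ if $\Gamma$ is satisfiable. Otherwise $f_\Gamma=f_\cD$, and the optimum is at most $\rho'(1-\eta)$.
\end{lemma}

\begin{proof}
Every hidden set $H$ satisfies (\ref{eq:hard}) and has $t_H(H)=1$. The first statement follows from (\ref{eq:top}).

Now let $S$ satisfy (\ref{eq:hard}). Summing the constraints gives $|S|\le m$, so $s_U\le1/\sigma'\le\Lambda$. For each $B\in\cB$, at most $wm$ elements of $S$ have their type in $B$. Thus every decoy has $t_D\le w'$, where $w'=w/\sigma'\le1-\eta$. Suppose that $a$ decoys have $t_D>0$; then $a<N$. Summing over these decoys,
\[
\sum t_D\le s_U+\binom a2\gamma-2\eta a\le1/\sigma' .
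\]
By convexity, each of them has $\varphi(t_D)\le t_D\,\varphi(w')/w'$. Therefore
\[
\Phi_\cD(S)\le\frac1{\sigma'}\left(1+\frac{\varphi(w')}{w'}\right)+\frac\eta{\sigma'}+\eta\le-\frac{\ln(1-w')}w+\frac{2\eta}{\sigma'},
\]
and $f_\cD(S)\le1-(1-w')^{1/w}+2\eta/\sigma'=\rho'(1-\eta)$.
\end{proof}

\begin{theorem}\label{thm:sep}
If there is a $k$-shielded pattern with parameters $(d,w,\sigma)$, then $(k,d)$ is separated at every $\rho$ with $1-(1-w/\sigma)^{1/w}<\rho<1$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:ptas} and~\ref{lem:gap} give (a) and (b). For (c), let $f_z=f_{\cD\cup\{H_z\}}$. This is the function of a formula whose only satisfying assignment is $z$. For each possible query, fix a reference answer that is correct for $f_\cD$. We claim that this answer is also correct for $f_z$, for all but $\poly(\ell)$ strings $z$.

For a value query, the claim follows from (\ref{eq:top}) and Lemma~\ref{lem:active}, applied to the system of all hidden sets. Consider a $\SUB_k$ query whose costs do not expose $H_z$. By Lemma~\ref{lem:replace} and the inequality $f_\cD\le f_z$, every optimal set for $f_\cD$ is optimal for $f_z$. The same argument applies to a demand query, with the prices taken as the first cost coordinate and zero in the others. This proves the claim.

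Let the oracles for $f_z$ return the reference answer whenever it is correct. Take an algorithm that makes at most $T$ queries, fix its random bits, and run it on $f_\cD$ with the constraints (\ref{eq:hard}). For all but $(T+1)\poly(\ell)$ strings $z$, its run on $f_z$ is identical, and its output has the same value under both functions. By Lemma~\ref{lem:gap}, its expected ratio for a uniformly random $z$ is at most $\rho'+(T+1)\poly(\ell)2^{-\ell}$. Since $\rho'<\rho$ and $|U|=\poly(\ell)$, the ratio $\rho$ requires $T\ge2^{|U|^{\Omega(1)}}$.
\end{proof}

\section{Hardness of Approximation}\label{sec:patterns}

\subsection{Disjoint Cardinality Constraints}

\begin{lemma}
Let $1\le k<d$, $\Omega=[d]$ and $A_r=\{r\}$, and let $\cB$ consist of all $k$-element subsets of $[d]$. This pattern is $k$-shielded with parameters $(d,k/d,1)$.
\end{lemma}

\begin{proof}
We verify (S2). If $\psi(v)=0$ for some $v$ in the support of $\mu'$, move all the mass of $\mu'$ to $v$. Otherwise, maximize $\nu(\Omega)$ over non-negative measures on the support of $\mu'$, subject to $\int\psi\,d\nu\le\int\psi\,d\mu'$. This linear program is bounded and has $k$ constraints, so an optimal vertex is supported on some $B\in\cB$. Its mass is at least $\mu'(\Omega)$, since $\mu'$ is feasible. Scale it down to mass $\mu'(\Omega)$.
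\end{proof}

Applying Theorem~\ref{thm:sep}, we obtain the following.

\begin{theorem}\label{thm:simplex}
For all $1\le k<d$, the pair $(k,d)$ is separated at every $\rho\in(\beta(d/k),1)$. In particular, for $k=1$ the factor $\beta(d)$ in Theorem~\ref{thm:alg} is optimal.
\end{theorem}

\begin{corollary}\label{cor:one}
There is an explicit family of monotone submodular functions on which $\SUB_1$ has a PTAS and, for all $d\ge2$ and all small $\eps>0$, $\SUB_d$ has a polynomial time randomized $(\beta(d)-\eps)$-approximation but is NP-hard to approximate within $\beta(d)+\eps$.
\end{corollary}

\begin{proof}
Take the union of the families constructed for $k=1$, all $d\ge2$ and all rational $\rho\in(\beta(d),1)$, and include the constants of the construction in each description. The algorithms of Lemmas~\ref{lem:decode} and~\ref{lem:ptas} are uniform in these constants. Apart from determining $|U|$, the constants affect the running times only through a factor $K=\ell^{O_{d,\rho}(1)}$, which is independent of $\eps$ and of the costs. Pad each description to length at least $\max\{K,|U|\}$. The union is then explicit and has a PTAS for $\SUB_1$, while each hardness reduction remains polynomial. The algorithms for $d\ge2$ come from Theorem~\ref{thm:alg}.
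\end{proof}

\begin{corollary}\label{cor:demand}
For $d\ge2$, the supremum of the ratios attainable for monotone $\SUB_d$ with polynomially many value and demand queries lies in $[\beta(d+1),\beta(d)]$. It is therefore $1-\frac1e+\frac1{2ed}+O(d^{-2})$.
\end{corollary}

\begin{proof}
The upper bound is property (c) in Theorem~\ref{thm:simplex}, with $k=1$. For the lower bound, maximize $\sum_Sp_Sf(S)$ subject to $p\ge0$, $\sum_Sp_S\le1$ and $\sum_Sp_Sc(S)\le L$. This program has value at least $\OPT$, and can be solved with polynomially many demand queries \cite[Proposition 5.3]{BDO}. A basic solution uses at most $d+1$ sets. Apply Lemma~\ref{lem:mix} and Theorem~\ref{thm:kst}(i).
\end{proof}

\subsection{A Single Additional Constraint}

With $d$ disjoint constraints, one can give up the elements of one constraint and lose only a $1/d$ fraction of the optimum. To obtain a loss independent of $d$, we let every constraint involve a constant fraction of the types. The next lemma says, roughly, that $d$ such constraints are not implied by $d-1$ others, even approximately and after a few types are deleted. It is in the spirit of covering bounds for non-negative rank (see \cite{FKPT}).

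\begin{lemma}\label{lem:slice}
Let $d\ge100$, $g=\lfloor d/5\rfloor$, $w=g/d$ and $\delta=1/1000$. Let $\Omega$ consist of the $g$-element subsets of $[d]$, let $A_r=\{v\in\Omega: r\in v\}$, and let $\cB=\{A_1,\ldots,A_d\}$. This pattern is $(d-1)$-shielded with parameters $(d,w,\sigma)$, where $\sigma=w+\delta$.
\end{lemma}

\begin{proof}
Note that $0.19\le w\le0.2$. Fix $\mu'\le\mu$ and $\psi=(\psi_1,\ldots,\psi_{d-1})$, and let $\tau=\mu'(\Omega)$.

If $\tau\le1-2\delta$, take $\nu=\mu'$. By averaging, some $r$ satisfies
\[
\nu(A_r)\ge w\tau\ge\tau-(1-w)(1-2\delta)\ge\tau-1+\sigma,
\]
so (S2) holds.

Now let $\tau>1-2\delta$, and suppose for a contradiction that (S1) cannot be met. Let $\Omega'$ be the support of $\mu'$. Discard each $\psi_j$ that vanishes on $\Omega'$, and scale the others so that $\pi_j(v)=\psi_j(v)\mu'(v)$ defines a probability measure. For each $r$, maximize the mass of a non-negative measure $\nu$ on $A_r\cap\Omega'$, subject to $\int\psi_j\,d\nu\le1$ for all $j$. The optimum is less than $\sigma$, since otherwise a feasible measure of mass exactly $\sigma$ would satisfy (S1). By duality, there are $a_{rj}\ge0$ with $\sum_ja_{rj}<\sigma$ and $\sum_ja_{rj}\psi_j\ge1$ on $A_r\cap\Omega'$. Hence, for every function $T:\Omega\to[0,1]$ that vanishes outside $A_r$,
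\begin{equation}\label{eq:dual}
\int T\,d\mu-2\delta\ \le\ \int T\,d\mu'\ \le\ \sum_ja_{rj}\int T\,d\pi_j .
\end{equation}
Taking $T=1_{A_r}$ gives $\sum_ja_{rj}(1-\pi_j(A_r))\le3\delta$. Let $R_j=\{r\in[d]:\pi_j(A_r)\ge0.9\}$. Then, for every $r$,
\begin{equation}\label{eq:far}
\sum_{j:\ r\notin R_j}a_{rj}\le30\delta .
\end{equation}

We now use the fact that there are fewer than $d$ indices $j$. Since
\[
\sum_{r=1}^d\ \sum_{j:\ r\in R_j}\frac1{|R_j|}\le d-1,
\]
the inner sum is less than $1$ for some $r$. Fix this $r$, and let $I=\{j:r\in R_j\}$. For $j\in I$, put $n_j=|R_j|-1$. Then $n_j\ge1$, so $1/n_j\le2/|R_j|$ and $\sum_{j\in I}1/n_j<2$.

We construct a function $T$ that is large on much of $A_r$, but small under each $\pi_j$ with $j\in I$. Let $p=(g-1)/(d-1)\le1/5$, and define
\[
Y_j(v)=\frac{|v\cap(R_j\setminus\{r\})|}{n_j},\qquad
W_j=\frac{Y_j-p}{1-p},\qquad
T=1_{A_r}\cdot\max\Bigl\{0,\ 1-\sum_{j\in I}W_j^2\Bigr\}.
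\]
Under $\mu$ conditioned on $A_r$, the variable $n_jY_j$ is hypergeometric, with mean $n_jp$ and variance at most $n_jp(1-p)$. The conditional mean of $W_j^2$ is thus at most $p/((1-p)n_j)\le1/(4n_j)$. It follows that $\int T\,d\mu\ge w/2$.

For $j\in I$, we have $1-W_j^2\le2(1-W_j)\le\frac52(1-Y_j)$, and so $T\le\frac52(1-Y_j)$. By the definition of $R_j$, $\int Y_j\,d\pi_j\ge0.9$. Therefore $\int T\,d\pi_j\le1/4$. Substituting in (\ref{eq:dual}) and using (\ref{eq:far}), we get
\[
0.093\ \le\ w/2-2\delta\ \le\ \sigma/4+30\delta\ <\ 0.081,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:uniform}
There is an absolute constant $\rho_0<1$ such that every pair $(k,d)$ with $1\le k<d$ is separated at $\rho_0$.
\end{theorem}

\begin{proof}
We take $\rho_0=1-10^{-13}$. By adding vacuous constraints, it suffices to treat $d=k+1$. For $d\ge100$, apply Theorem~\ref{thm:sep} to the pattern of Lemma~\ref{lem:slice}, for which
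\[
(1-w/\sigma)^{1/w}=(\delta/\sigma)^{1/w}\ge201^{-1/0.19}>10^{-13}.
\]
For $d<100$, apply Theorem~\ref{thm:simplex}, noting that $1-\beta(d/(d-1))=d^{-d/(d-1)}>10^{-4}$.
\end{proof}

\section{Discussion}

For an individual submodular function, the number of knapsack constraints can affect the approximation ratio and not only the running time. Starting from a PTAS for one constraint, the worst possible thresholds are exactly $\beta(1),\beta(2),\beta(3),\ldots$. By the theorem of \cite{KST}, this loss is already present in the continuous relaxation, so better rounding cannot avoid it.

The exact value of $R(k,d)$ for $k\ge2$ is open. The widest gap is for a single additional constraint, where we have only $3/4\le R(k,k+1)\le\rho_0$ for large $k$. We made no attempt to optimize $\rho_0$. Does $R(k,k+1)$ converge, and if so, to what?

Our hard functions were built for the purpose. It would be interesting to know whether the same separations occur within the class of coverage functions, and what replaces $\beta(d)$ when the function is not monotone.

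\appendix
\section{Combinations of Few Sets}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Order the sets so that $f(S_1)\le\cdots\le f(S_h)$. Let $R_j$ contain each element of $S_j$ with probability $p_j$, with all choices independent. The union of the $R_j$ contains the elements of $U$ independently, with marginals at most $x=\sum_jp_j1_{S_j}$. By monotonicity, its expected value is at most $F(x)$.

For any fixed set $T$, the sampling lemma of \cite[Lemma 2.2]{FMV}, applied to the submodular function $f(T\cup\cdot)$, states that
\[
\mathbb{E}[f(T\cup R_j)]\ge(1-p_j)f(T)+p_jf(T\cup S_j).
\]
We apply it for $j=1,\ldots,h$ in turn. Since $f(T\cup S_j)\ge f(S_j)$ and $f(\emptyset)\ge0$, this gives
\[
F(x)\ \ge\ \sum_jp_jf(S_j)\prod_{l>j}(1-p_l)\ =\ \int_0^\infty\Bigl(1-\prod_{j:\,f(S_j)>y}(1-p_j)\Bigr)\,dy .
\]
Let $P(y)=\sum_{j:\,f(S_j)>y}p_j\le1$. By the inequality of arithmetic and geometric means, the integrand is at least $1-(1-P(y)/h)^h$. By concavity, this is at least $\beta(h)P(y)$. Finally, $\int_0^\infty P(y)\,dy=\sum_jp_jf(S_j)$.
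\end{proof}

\end{document}
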